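\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\slope}{\operatorname{slope}}
\newcommand{\defect}{\operatorname{def}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Continuous Types, Discrete Classes:\\ Hard Borders in Noisy Schelling Games with Large Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residents who prefer neighbors with a similar income might be expected to sort along a smooth gradient. Yet Bil\`o et al.\ (IJCAI 2023), who introduced Schelling games with continuous types, saw hard borders in simulations of their Average Type-Distance Game and left their analysis open. We study the swap version of this game when neighborhoods are large and agents accept swaps with a fixed positive level of logit noise.

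We prove that the city then creates its own discrete classes. For every atomless type distribution with support $[0,1]$ there is a \emph{finite} list of neighborhood compositions with the following property. On large rings, toroidal grids and other regular graphs that can be cut into small blocks, from any initial state and at most times beyond $O(n\log n)$ swap attempts, almost every neighborhood is close to a member of the list, and almost all adjacent nodes are close to the same member. The hidden constant depends on the accuracy and the block size. This also holds if type-distances are raised to any power $p\ge1$. For $p=1$ we exclude gentle gradients on all regular graphs of large degree and for arbitrary types.

For uniform types and $p=1$, the list consists of the integrated composition alone if and only if the rationality parameter $\beta$ is at most $\pi^2/2$. As $\beta\to\infty$, there are $\Omega(\beta)$ classes and the limiting cost per agent is $(2+o(1))/\beta$.
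\end{abstract}

\section{Introduction}

Someone who lives ``on the wrong side of the tracks'' lives beyond a line where one kind of neighborhood ends and another begins. In Schelling's model of residential segregation~\cite{Sch71} such lines are no surprise, because the agents come in two kinds. Income, age and political position do not. If residents only care about how much their neighbors differ from them, and nobody thinks in categories, why should a city have borders?

Bil\`o, Bil\`o, D\"oring, Lenzner, Molitor and Schmidt~\cite{B23} provided the setting for this question. In their \emph{Schelling Games with Continuous Types}, every agent has a type in $[0,1]$. Their theorems concern the existence, computation and quality of equilibria. Their simulations show something more: if agents minimize the average type-distance to their neighbors, the outcomes contain \emph{hard borders}. They proposed these borders, and the relation between behavior and segregation strength, as subjects for future work.

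Efficiency does not require borders. Place $n$ evenly spaced types row by row on a large grid. The social cost is $o(n)$, and the neighborhoods vary gradually through a continuum of compositions. We show that, with large neighborhoods, any positive amount of noise destroys such a gradient. The noise does not just blur it. It breaks it into finitely many terraces.

\subsection{Model}

Let $G=(V,E)$ be a $\Delta$-regular graph with $n\ge2$ nodes, and let $N(v)$ be the set of neighbors of $v$. There are $n$ agents with types in $[0,1]$. A \emph{strategy profile} $\sigma$ places one agent on each node. We write $t_v$ for the type on node $v$, and $\sigma^{uv}$ for the profile in which the agents on $u$ and $v$ have swapped. Fix $p\ge1$ and let $c(t,s)=|t-s|^p$. The agent on $v$ has cost
\[
\cost_v(\sigma)=\frac1\Delta\sum_{u\in N(v)}c(t_v,t_u),
\]
and the \emph{social cost} is $\cost(\sigma)=\sum_v\cost_v(\sigma)$. For $p=1$ this is the \emph{Swap Average Type-Distance Game} (S-ADG) of~\cite{B23}. Larger $p$ corresponds to judging a neighborhood by another norm.

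\paragraph{Noisy swaps.} Fix a \emph{rationality parameter} $\beta\in(0,\infty)$. Each pair of agents meets at the times of an independent Poisson process of rate $1/n$, so there are about $n/2$ meetings per time unit. At a meeting, an agent whose cost would drop by $g\in[-1,1]$ agrees to swap with the logit probability $\ell(g)=1/(1+e^{-\beta g})$. The two agents decide independently, and they swap if both agree. Apart from ties, the limit $\beta\to\infty$ gives the profitable swaps of~\cite{B23}. The \emph{snapshot with horizon $T$} is the profile at an independent, uniformly random time in $[0,T]$.

\paragraph{Compositions and slopes.} Let $\cP$ be the set of probability distributions on $[0,1]$ and let $M_\mu(s)=\mu[0,s]$. The earth mover's distance
\[
W(\mu,\mu')=\int_0^1|M_\mu(s)-M_{\mu'}(s)|\,ds
\]
is convex, is at most $1$, and makes $\cP$ compact. We write $W(\mu,S)$ for the distance to a set $S$. The \emph{composition} of the neighborhood of $v$ and the \emph{slope} at $v$ are
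\[
\mu_v=\frac1\Delta\sum_{u\in N(v)}\delta_{t_u},\qquad
\slope_v=\frac1\Delta\sum_{u\in N(v)}W(\mu_u,\mu_v),
\]
where $\delta_t$ is the point mass at $t$. We also write $\mu(g)=\int g\,d\mu$, $C_\mu(t)=\int c(t,s)\,\mu(ds)$ and $c(\mu,\mu')=\mu(C_{\mu'})$, including for signed measures. Thus $\cost_v=C_{\mu_v}(t_v)$. For $\mu,\mu'\in\cP$, the function $C_\mu$ is $p$-Lipschitz and $|C_\mu-C_{\mu'}|\le p\,W(\mu,\mu')$.

\paragraph{Tilings.} A \emph{$(b,\eta)$-tiling} of $G$ is a family of at least $1/\eta$ disjoint \emph{blocks} of $b$ nodes each, such that at least $(1-\eta)|E|$ edges lie inside a block. The main example is the $d$-dimensional toroidal grid in which nodes at $\ell_\infty$-distance at most $r$ are adjacent, so that $\Delta=(2r+1)^d-1$. Cubes of side $\lceil4dr/\eta\rceil$ give a tiling once the torus is large enough, and $b$ does not depend on $n$.

\subsection{Related Work}

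Schelling games were introduced by Chauhan et al.~\cite{CLM18} and developed in~\cite{E19,A21}. Continuous types are due to~\cite{B23}, and de la Haye et al.~\cite{H26} recently studied the same cost functions in hedonic games. This line of work is about the existence, complexity and quality of equilibria.

The patterns that the dynamics produce have been analyzed for finitely many types, both without noise~\cite{BIKK12,IKLZ17,HS20} and with noise~\cite{You98,Zha04,BMR14}. Logit choice in local interaction games goes back to Blume~\cite{Blu93}. Grauwin et al.~\cite{GBLJ09} solve a model with large blocks by minimizing a free energy. Classes also arise from continuous types in the marriage market of Burdett and Coles~\cite{BC97}, where they are caused by reservation values in search.

Closest to our work are two results outside game theory. Both concern the case $p=2$ of the minimization problem in Section~\ref{sec:construction}. First, this problem is the mean-field model of random copolymers, for which numerical work finds more and more coexisting phases as the interaction grows~\cite{NOC93,SC98}. Second, it is the rate--distortion problem for squared error, whose solutions for bounded sources are known to be discrete~\cite{Fix78,Ros94}, by an analyticity argument in the spirit of Smith~\cite{Smi71}. So Lemma~\ref{lem:finite} is known for $p=2$. That case is special, because a neighborhood acts only through its mean. In the S-ADG it acts through its whole composition. We know of no earlier proof that Schelling dynamics with continuous types produce finitely many classes.

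We borrow several techniques. Entropy production and the comparison of distant blocks follow Guo, Papanicolaou and Varadhan~\cite{GPV88}. Lemma~\ref{lem:balance} uses exchangeable pairs as in Chatterjee~\cite{Cha07}. Lemma~\ref{lem:static} is a limit of Lebowitz--Penrose type~\cite{LP66}, proved by a covering argument as in~\cite{BM17,Aus19}. That order and analyticity together exclude arcs of equilibria is an idea from monotone dynamical systems~\cite{JY96}.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:classes}, is that discrete classes emerge from continuous types. Given $p$, $\beta$ and an atomless type distribution with support $[0,1]$, we construct a finite, totally ordered set of compositions. On graphs of large degree with a good tiling, the dynamics divide the city into districts that realize these compositions. Intermediate neighborhoods and edges between districts are negligible. The classes depend neither on the graph nor on the initial profile.

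This takes $O(n\log n)$ meetings, so we do not have to wait for the Markov chain to mix. The hidden constant grows quickly with the block size. For the S-ADG, Theorem~\ref{thm:borders} gives a weaker conclusion that needs no tiling and has constants independent of the graph and of the types. Almost every node either has a composition close to one of boundedly many values, or lies where the composition changes by a definite amount within one step.

Theorem~\ref{thm:strength} relates behavior to segregation strength for uniform types and gives the exact point at which integration ends. Table~\ref{tab:overview} summarizes the results. None of them covers the noiseless game or a prescribed small degree, such as the $8$-regular grid simulated in~\cite{B23}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & Cost & Types & Regular graphs & Result\\
\midrule
Thm.~\ref{thm:borders} & $p=1$ & arbitrary & all & no gentle gradients\\
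Thm.~\ref{thm:classes} & $p\ge1$ & atomless, full support & with a tiling & finitely many classes\\
Thm.~\ref{thm:strength} & $p=1$ & uniform & with a tiling & threshold $\beta=\pi^2/2$; cost $\sim2/\beta$\\
\bottomrule
\end{tabular}
\caption{Results overview. Throughout, $\beta$ is finite and the degree is large in terms of the model parameters and the desired accuracy.}\label{tab:overview}
\end{table}

In the proofs, constants in $O(\cdot)$ depend only on $p$, $\beta$ and, from Section~\ref{sec:classes} on, the type distribution. Logarithms are natural.

\section{Hard Borders on Regular Graphs}\label{sec:borders}

\subsection{Snapshots Are Nearly Reversible}

We use the potential $\Phi(\sigma)=\frac1\Delta\sum_{\{u,v\}\in E}c(t_u,t_v)=\frac12\cost(\sigma)$ of~\cite{B23}. Whether or not $u$ and $v$ are adjacent,
\begin{equation}\label{eq:potential}
\Phi(\sigma)-\Phi(\sigma^{uv})=(\cost_u+\cost_v)(\sigma)-(\cost_u+\cost_v)(\sigma^{uv}),
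\end{equation}
which is the sum of the two gains. Since $\ell(g)/\ell(-g)=e^{\beta g}$, the dynamics are reversible with respect to $\pi(\sigma)\propto e^{-\beta\Phi(\sigma)}$. For a probability density $\psi$ with respect to $\pi$, let
\[
\cE(\psi)=\frac1{n^2}\sum_{u,v\in V}\Ex_\pi\Big(\sqrt{\psi(\sigma)}-\sqrt{\psi(\sigma^{uv})}\Big)^2 .
\]

\begin{lemma}\label{lem:entropy}
For every initial profile, the density $\psi$ of the snapshot with horizon $T$ satisfies $\cE(\psi)=O((\log n)/T)$.
\end{lemma}

\begin{proof}
Let $\psi_s$ be the density at time $s$ and let $H_s=\Ex_\pi[\psi_s\log\psi_s]\ge0$. As $\pi(\sigma)\ge e^{-\beta n/2}/n!$, we have $H_0=O(n\log n)$. Every swap has rate $r(\sigma,\sigma')\ge\ell(-1)^2/n$. From $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ we get, for $s>0$,
\[
-\frac{dH_s}{ds}=\frac12\sum_{\sigma,\sigma'}\pi(\sigma)r(\sigma,\sigma')\big(\psi_s(\sigma)-\psi_s(\sigma')\big)\log\frac{\psi_s(\sigma)}{\psi_s(\sigma')}\ge\ell(-1)^2\,n\,\cE(\psi_s).
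\]
Integrate over $[0,T]$ and use that $\cE$ is convex and $\psi=\frac1T\int_0^T\psi_s\,ds$.
\end{proof}

Next, give every agent the weight $e^{\beta\cdot\text{her cost}}$. We show that, with these weights, almost every neighborhood looks like the whole city. Define
\[
\rho_x=\frac1\Delta\sum_{u\in N(x)}e^{\beta\cost_u}\delta_{t_u},\qquad
\rho=\frac1n\sum_{v\in V}e^{\beta\cost_v}\delta_{t_v},
\]
and let $\hat\rho_x,\hat\rho\in\cP$ be their normalizations. The total masses $|\rho_x|$ and $|\rho|$ lie in $[1,e^\beta]$.

\begin{lemma}\label{lem:balance}
If $\sigma$ has density $\psi$, then $\Ex\big[\frac1n\sum_xW(\hat\rho_x,\hat\rho)^2\big]=O\big(1/\Delta+\sqrt{\cE(\psi)}\big)$.
\end{lemma}

\begin{proof}
Fix $s\in[0,1]$ and put
\[
\xi_{uv}=e^{\beta(\cost_u+\cost_v)}\big(\mathbf 1[t_u\le s]-\mathbf 1[t_v\le s]\big),\quad
X_x=\frac1{\Delta n}\sum_{u\in N(x)}\sum_{v\in V}\xi_{uv},\quad
Y_u=\frac1\Delta\sum_{x\in N(u)}X_x .
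\]
All three are $O(1)$. We have $X_x=|\rho_x||\rho|\,(\hat\rho_x[0,s]-\hat\rho[0,s])$ and $\frac1n\sum_xX_x^2=\frac1{n^2}\sum_{u,v}\xi_{uv}Y_u$.

A swap changes the cost of each uninvolved agent by at most $2/\Delta$. So it changes $\rho$ and each $\rho_x$ by $O(1/\Delta)$ in total variation, and each $Y_u$ by $O(1/\Delta)$. By~\eqref{eq:potential}, replacing $\sigma$ by $\sigma^{uv}$ turns $\pi(\sigma)\xi_{uv}(\sigma)$ into its negative. Hence
\begin{align*}
\Ex_\pi[\psi\,\xi_{uv}Y_u]&=\tfrac12\Ex_\pi\Big[\xi_{uv}(\sigma)\big(\psi(\sigma)Y_u(\sigma)-\psi(\sigma^{uv})Y_u(\sigma^{uv})\big)\Big]\\
&=O\big(1/\Delta+\Ex_\pi|\psi(\sigma)-\psi(\sigma^{uv})|\big).
\end{align*}
Since $\Ex_\pi\psi(\sigma^{uv})\le e^{2\beta}$, the Cauchy--Schwarz inequality bounds the average of the last expectation over $u,v$ by $O(\sqrt{\cE(\psi)})$. The claim follows from $W(\hat\rho_x,\hat\rho)^2\le\int_0^1X_x^2\,ds$.
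\end{proof}

\subsection{Average Type-Distance Game}

For $\mu\in\cP$, let $\Theta(\mu)$ be the normalization of $e^{\beta C_\mu}\mu$. The map $\Theta\colon\cP\to\cP$ is continuous. At a node $x$ of slope zero we have $\hat\rho_x=\Theta(\mu_x)$. So Lemma~\ref{lem:balance} says that all flat parts of the city approximately solve one and the same equation $\Theta(\mu)=\hat\rho$. This equation has few solutions.

\begin{lemma}\label{lem:fiber}
Let $p=1$. There is a number $K(\beta)$ such that $|\Theta^{-1}(R)|\le K(\beta)$ for all $R\in\cP$.
\end{lemma}

\begin{proof}
Let $\tilde R$ be the normalization of $e^{\beta t}R(dt)$ and let $A=e^{2\beta}$. We have $|t-s|=s-t+2(t-s)_+$. So $\Theta(\mu)=R$ implies $\mu=ae^{-y}\tilde R$, where $y(t)=2\beta\int(t-s)_+\,\mu(ds)\in[0,2\beta]$ and $a\in[1,A]$. Thus $y$ is a fixed point of the operator
\[
(L_ay)(t)=2\beta\int(t-s)_+\,ae^{-y(s)}\,\tilde R(ds).
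\]

We now allow complex $a$. Put $\lambda=4e\beta(A+1)$ and $\kappa=\min\{1,e^{-\lambda}/(4e\beta)\}$. Let $\Omega\subset\mathbb C$ be the open $\kappa$-neighborhood of $[0,A]$. Let $\mathcal Y$ be the set of continuous $y\colon[0,1]\to\mathbb C$ with $\operatorname{Re}y(t)\ge-1$ and $|\operatorname{Im}y(t)|\le e^{\lambda(t-1)}$ for all $t$. For $a\in\Omega$ and $y\in\mathcal Y$, write $a$ as a point of $[0,A]$ plus an error of modulus below $\kappa$. Since $|\operatorname{Im}y|\le1<\pi/2$, this gives
\[
\operatorname{Re}\big(ae^{-y(s)}\big)\ge-e\kappa,\qquad
\big|\operatorname{Im}\big(ae^{-y(s)}\big)\big|\le eA\,e^{\lambda(s-1)}+e\kappa .
\]
Moreover $(t-s)_+e^{\lambda s}\le e^{\lambda t}/\lambda$. Hence $\operatorname{Re}L_ay\ge-\frac12$ and $|\operatorname{Im}L_ay(t)|\le\frac12e^{\lambda(t-1)}+\frac12e^{-\lambda}$, so $L_a$ maps $\mathcal Y$ into itself. In the norm $\sup_te^{-\lambda t}|y(t)|$ it is a contraction with factor $2e\beta(A+1)/\lambda=\frac12$. Its unique fixed point $y_a\in\mathcal Y$ is the uniform limit of the iterates starting from $0$, and is therefore holomorphic in $a$.

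Consequently, a solution $\mu$ is determined by its value $a$, which is a zero of the holomorphic function $m(a)=a\tilde R(e^{-y_a})-1$. We have $m(0)=-1$ and $|m|\le e(A+1)+1$ on $\Omega$. Map $\Omega$ conformally onto the unit disc, fixing $0$. The image of $[0,A]$ lies in a disc of some radius $r<1$ around $0$, where $r$ depends only on $\beta$. By Jensen's formula, $m$ has at most $\log(e(A+1)+1)/\log(1/r)$ zeros in $[0,A]$.
\end{proof}

In the next theorem it is essential that $K(\beta)$ does not depend on $\varepsilon$.

\begin{theorem}\label{thm:borders}
Let $p=1$. For all $\beta,\varepsilon>0$ there are $\delta,\Delta_0,T_0>0$ such that the following holds for every regular graph of degree $\Delta\ge\Delta_0$, all types, every initial profile and every horizon $T\ge T_0\log n$. With probability at least $1-\varepsilon$, the snapshot admits a set $S\subset\cP$ with $|S|\le K(\beta)$ such that all but $\varepsilon n$ nodes $v$ satisfy
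\[
W(\mu_v,S)\le\varepsilon\qquad\text{or}\qquad\slope_v>\delta .
\]
\end{theorem}

\begin{proof}
We claim that there is $\delta'>0$ such that, for every $R\in\cP$, the set $\{\mu:W(\Theta(\mu),R)\le\delta'\}$ lies within distance $\varepsilon$ of some set of at most $K(\beta)$ points. Otherwise there is a counterexample $R_j$ for each $\delta'=1/j$. Pass to a subsequence with $R_j\to R$. By Lemma~\ref{lem:fiber}, there are $\mu_j$ with $W(\Theta(\mu_j),R_j)\le1/j$ that are farther than $\varepsilon$ from every point of $\Theta^{-1}(R)$. But each limit point of $(\mu_j)$ lies in $\Theta^{-1}(R)$, a contradiction.

For $u\in N(x)$ we have $|\cost_u-C_{\mu_x}(t_u)|\le W(\mu_u,\mu_x)$. So $\rho_x$ and $e^{\beta C_{\mu_x}}\mu_x$ differ by at most $\beta e^\beta\slope_x$ in total variation norm. Both have mass at least $1$, which gives $W(\Theta(\mu_x),\hat\rho_x)\le2\beta e^\beta\slope_x$. Let $\delta=\delta'/(4\beta e^\beta)$.

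Choose $\Delta_0$ and $T_0$ large. By Lemmas~\ref{lem:entropy} and~\ref{lem:balance} and Markov's inequality, with probability at least $1-\varepsilon$ all but $\varepsilon n$ nodes $x$ satisfy $W(\hat\rho_x,\hat\rho)\le\delta'/2$. Those among them with $\slope_x\le\delta$ satisfy $W(\Theta(\mu_x),\hat\rho)\le\delta'$. Apply the claim with $R=\hat\rho$.
\end{proof}

\section{Existence and Emergence of Classes}\label{sec:classes}

Theorem~\ref{thm:borders} does not say which compositions appear, and it allows a city that consists mostly of borders. We now settle both points for graphs with a tiling. In this section $p\ge1$ is arbitrary, and $\nu\in\cP$ is a fixed atomless distribution with support $[0,1]$.

\subsection{Construction of the Classes}\label{sec:construction}

Let $H(\mu)=\int f\log f\,d\nu$ if $\mu=f\nu$, and $H(\mu)=\infty$ if $\mu$ has no density with respect to $\nu$. This relative entropy is nonnegative, convex and lower semicontinuous. For a continuous function $P$ on $[0,1]$, define
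\[
F_P(\mu)=H(\mu)+\mu(P)+\frac\beta2\,c(\mu,\mu).
\]
One can think of $P(t)$ as the price that a neighborhood pays for an agent of type $t$.

The function $F_P$ attains its minimum on $\cP$. Move a minimizer $\mu$ slightly towards any $\mu'$ and use the convexity of $H$. This shows that $\mu$ also minimizes $\mu'\mapsto H(\mu')+\mu'(P+\beta C_\mu)$. By Gibbs' variational principle, its density is
\begin{equation}\label{eq:gibbs}
f=e^{-P-\beta C_\mu}/Z_\mu
\end{equation}
for a constant $Z_\mu$. The next lemma finds prices at which the demand for each type equals its supply.

\begin{lemma}\label{lem:prices}
There is a unique continuous $P$ such that $\min F_P=0$ and $\nu$ is a mixture of minimizers of $F_P$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of $\beta p$-Lipschitz functions with $P(0)=0$. Let $\cD$ be the set of distributions $f\nu$ for which $\log f$ is $2\beta p$-Lipschitz. Both sets are compact in the supremum norm, and $F_P(\mu)$ is continuous on $\mathcal L\times\cD$. By~\eqref{eq:gibbs}, $\cD$ contains all minimizers of $F_P$ for $P\in\mathcal L$.

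Consider the zero-sum game in which the maximizer picks $P\in\mathcal L$, the minimizer picks a probability measure $Q$ on $\cD$, and the payoff is $\int F_P\,dQ-\nu(P)$. The strategy sets are convex and compact, and the payoff is continuous and affine in each argument. By the minimax theorem~\cite{Sio58} there is a saddle point $(P,Q)$.

The measure $Q$ is concentrated on minimizers of $F_P$. By~\eqref{eq:gibbs}, the mixture $\int\mu\,dQ$ has density $e^{S-P}$, where $S=\log\int e^{-\beta C_\mu}Z_\mu^{-1}\,dQ$ is $\beta p$-Lipschitz. The maximizer cannot gain by switching to $S-S(0)$, so
\[
\int(S-P)\big(e^{S-P}-1\big)\,d\nu\le0 .
\]
The integrand is positive wherever $S\ne P$. Thus $S=P$, and the mixture is $\nu$. Adding a constant to $P$ makes the minimum zero.

Suppose that $P'$ also has the required properties. Then $\nu(P'-P)=\int F_{P'}\,dQ\ge0$, and equality holds by symmetry. So $F_P$ and $F_{P'}$ have a common minimizer. By~\eqref{eq:gibbs}, $P'-P$ is constant, and hence zero.
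\end{proof}

We fix this $P$ and write $F=F_P$. The \emph{classes} are the members of
\[
\cC=\{\mu\in\cP:F(\mu)=0\}.
\]

We need some elementary facts about a signed measure $\alpha=h\nu$ of total mass zero. Its \emph{primitive} $D(s)=\alpha[0,s]$ is continuous and vanishes at $0$ and $1$. Let $\varphi(x)=|x|^p$.

\begin{itemize}
\item[(F1)] Integration by parts gives $C_\alpha(t)=\int D(s)\varphi'(t-s)\,ds$. So $C_\alpha$ is nondecreasing if $D\ge0$.

\item[(F2)] A second integration by parts gives $c(\alpha,\alpha)=-B(D)$. Here $B(D)=2\int D^2\,ds$ for $p=1$, and $B(D)=\iint D(t)D(s)\varphi''(t-s)\,ds\,dt$ for $p>1$. Since $\varphi''>0$ away from $0$ in the latter case, we always have $B(|D|)\ge B(D)$, and $B(|D|)+B(D)>0$ unless $D=0$.

\item[(F3)] The \emph{folded} measure $\tilde\alpha=\sgn(D)\,\alpha$ has primitive $|D|$, and $h=0$ holds $\nu$-almost everywhere on $\{D=0\}$. After the substitution $x=M_\nu(s)$, these are standard properties of absolutely continuous functions.

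\item[(F4)] If $h$ is a positive function times a nonincreasing function, then $D=0$ or $D>0$ on $(0,1)$. Indeed, unless $\alpha=0$, the function $h$ is positive near $0$, is negative near $1$, and changes sign once.
\end{itemize}

An edge between agents drawn from $\mu$ and $\mu'$ will be charged
\[
\Psi(\mu,\mu')=H(\mu)+H(\mu')+\mu(P)+\mu'(P)+\beta\,c(\mu,\mu').
\]

\begin{lemma}\label{lem:pair}
We have $\Psi(\mu,\mu')\ge0$, with equality if and only if $\mu=\mu'\in\cC$. Moreover, the distribution functions of two different classes do not meet in $(0,1)$. So $\cC$ is totally ordered by stochastic dominance.
\end{lemma}

\begin{proof}
We may assume that $H(\mu)$ and $H(\mu')$ are finite. Let $\alpha=\mu-\mu'$ have primitive $D$, and let $\mu^\pm=(\mu+\mu'\pm\tilde\alpha)/2$. By (F3), at almost every point the densities $f^\pm$ of $\mu^\pm$ are those of $\mu$ and $\mu'$ in some order. So the two pairs have the same total entropy and the same total price. Expanding the quadratic terms with (F2) gives
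\begin{align*}
\Psi(\mu,\mu')&=F(\mu^+)+F(\mu^-)+\tfrac\beta4\big(B(|D|)+B(D)\big),\\
F(\mu)+F(\mu')&=F(\mu^+)+F(\mu^-)+\tfrac\beta4\big(B(|D|)-B(D)\big).
\end{align*}
The first identity proves the first claim. If $\mu,\mu'\in\cC$, the second identity gives $\mu^\pm\in\cC$. By~\eqref{eq:gibbs} and (F1), the ratio $f^+/f^-\propto e^{-\beta C_{\tilde\alpha}}$ is then nonincreasing. Now (F4), applied to $\tilde\alpha=f^-(f^+/f^--1)\nu$, shows that $D=0$ or $|D|>0$ on $(0,1)$.
\end{proof}

\begin{lemma}\label{lem:finite}
The set $\cC$ is finite. For $p=1$ it has at most $K(\beta)$ elements.
\end{lemma}

\begin{proof}
By~\eqref{eq:gibbs}, all classes have the same image under $\Theta$. So the case $p=1$ follows from Lemma~\ref{lem:fiber}.

For general $p$, identify the classes with their continuous densities. They form a compact subset of $\cD$. Suppose that it is infinite. Among its accumulation points, choose a density $f$ with the largest mean $x_0=\int tf\,d\nu$. We will find a curve of classes through $f$ along which the mean passes through $x_0$.

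Since $f\nu$ minimizes $F$, the second variation
\[
I(h)=\int h^2/f\,d\nu+\beta\,c(h\nu,h\nu)
\]
is nonnegative on bounded functions with $\nu(h)=0$. We claim that for such $h$,
\begin{equation}\label{eq:kernel}
I(h)=0\ \text{ and }\ \int th\,d\nu=0\quad\Longrightarrow\quad h\nu=0 .
\end{equation}
Let $D$ be the primitive of $h\nu$ and let $\tilde h=\sgn(D)h$. By (F2) and (F3), $0\le I(\tilde h)\le I(h)=0$. So $\tilde h$ is in the kernel of the positive semidefinite form $I$, which means that $\tilde h/f+\beta C_{\tilde h\nu}$ is almost everywhere constant. By (F1), $\tilde h/f$ agrees almost everywhere with a nonincreasing function. By (F4), either $D=0$ or $D$ has no zero in $(0,1)$. The second option contradicts $\int D\,ds=-\int th\,d\nu=0$. This proves~\eqref{eq:kernel}.

For positive $g\in C[0,1]$ and $a,b\in\mathbb R$, define
\[
\Gamma(g,a,b)=\Big(\log g+P+\beta C_{g\nu}-a-bt,\ \int g\,d\nu,\ \int tg\,d\nu\Big)\in C[0,1]\times\mathbb R^2 .
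\]
This map is real-analytic. By~\eqref{eq:gibbs}, a class $g$ with mean $x$ satisfies $\Gamma(g,a_g,0)=(0,1,x)$, where $a_g$ depends continuously on $g$. The derivative of $\Gamma$ at $(f,a_f,0)$ is
\[
(h,a,b)\mapsto\Big(h/f+\beta C_{h\nu}-a-bt,\ \int h\,d\nu,\ \int th\,d\nu\Big).
\]
If this vanishes, integrating the first component against $h\nu$ gives $I(h)=0$. Then $h=0$ by~\eqref{eq:kernel}, and so $a=b=0$. Thus the derivative is injective. It differs from the isomorphism $(h,a,b)\mapsto(h/f,a,b)$ by a compact operator, so it is invertible by the Fredholm alternative.

An analytic map between Banach spaces with an invertible derivative has an analytic local inverse~\cite[Ch.~4]{BT03}. Hence the solutions of $\Gamma=(0,1,x)$ near $(f,a_f,0)$ form an analytic curve $x\mapsto(g_x,a_x,b_x)$ on an open interval around $x_0$. All classes close to $f$ lie on this curve. So the zeros of the analytic function $x\mapsto F(g_x\nu)$ accumulate at $x_0$, and the function vanishes identically. Then each $g_x$ with $x>x_0$ is an accumulation point of $\cC$ with mean larger than $x_0$, a contradiction.
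\end{proof}

We denote the classes by $\chi_1,\dots,\chi_{|\cC|}$. By Lemma~\ref{lem:prices}, there are weights $w_j\ge0$ with sum $1$ such that
\begin{equation}\label{eq:mixture}
\nu=\sum_jw_j\chi_j .
\end{equation}

\subsection{Convergence to the Classes}

The \emph{defect} of a node is $\defect_v=W(\mu_v,\cC)+\slope_v\le2$. We first bound the defect in a union of blocks whose agents are arranged according to $\pi$, given the rest of the city.

\begin{lemma}\label{lem:static}
Let $\theta>0$ and $\Delta\ge1/\theta$. Let $U$ be a union of at least $1/\theta$ disjoint blocks of equal size, and let $N=|U|$. Fix the agents on $V\setminus U$ and assume the following.
\begin{itemize}
\item[(i)] At most $\theta\Delta N$ pairs $(v,u)$ with $v\in U$ and $u\in N(v)$ have $u$ outside the block of $v$.
\item[(ii)] The empirical type distribution of the $N$ remaining agents is within distance $\theta$ of $\nu$.
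\end{itemize}
Under $\pi$ conditioned on the agents on $V\setminus U$, we have $\Ex\sum_{v\in U}\defect_v=o(N)$. Here and in the proof, $o(N)$ means $N$ times a quantity that tends to $0$ with $\theta$, uniformly over all such instances.
\end{lemma}

\begin{proof}
We first let the types on $U$ be an arbitrary vector $y\in[0,1]^U$, and write $\mu_v(y)$ and $\defect_v(y)$ accordingly. Let $\Phi_U(y)$ be the contribution to $\Phi$ of the edges that meet $U$. By (i),
\begin{equation}\label{eq:local}
\Phi_U(y)=\frac12\sum_{v\in U}C_{\mu_v(y)}(y_v)+o(N).
\end{equation}
With $\nu^U$ the product measure, define
\[
m(dy)=\exp\Big(-\beta\Phi_U(y)-\sum_{v\in U}P(y_v)\Big)\,\nu^U(dy).
\]
Let $A$ be the set of vectors whose empirical distribution is within distance $\theta^{1/3}$ of $\nu$.

\emph{Step 1: $m(A)\ge e^{-o(N)}$.} Assign a class to each block, so that the fraction of blocks with class $\chi_j$ is within $\theta$ of $w_j$. Let $q$ be the law under which the $y_v$ are independent and each is drawn from the class of its block. The empirical distribution function has variance at most $1/N\le\theta$ at each point, and its mean is within $O(\theta)$ of $M_\nu$. By Markov's inequality, $q(A)=1-o(1)$.

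The function $L=\log(dq/dm)$ is bounded in absolute value by $O(N)$. By (i), $\Ex_qL$ equals $\sum_{v\in U}F(\text{class of }v)+o(N)=o(N)$. Jensen's inequality gives $m(A)\ge q(A)\exp(-\Ex_q[L\mid A])\ge e^{-o(N)}$.

\emph{Step 2: $[0,1]^U$ can be partitioned into $e^{o(N)}$ cells such that any $y,y'$ in the same cell satisfy $\sum_{v\in U}W(\mu_v(y),\mu_v(y'))=o(N)$.} Let $r=\lfloor\Delta^{1/3}\rfloor$. Given $y$, round each $y_u$ up to a multiple $\hat y_u$ of $1/r$. Let $S$ contain each node of $U$ independently with probability $1/r$. Estimate the distribution function of $\mu_v(y)$ by
\[
\hat M_v(s)=\frac1\Delta\Big(\big|\{u\in N(v)\setminus U:t_u\le s\}\big|+r\,\big|\{u\in N(v)\cap S:\hat y_u\le s\}\big|\Big).
\]
This estimate is unbiased for the rounded types and has variance at most $r/\Delta\le1/r^2$. So the sum over $v\in U$ of the $L^1$-errors has expectation at most $2N/r$. Therefore some $S$ with $|S|\le3N/r$ has total error at most $6N/r$.

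The estimates depend only on $S$ and the rounded values on $S$. There are $\exp(O(N(\log r)/r))=e^{o(N)}$ possibilities for these data. Order them, and group the vectors $y$ by the first possibility that has total error at most $6N/r$. Within a cell, the sum in question is at most $12N/r$.

\emph{Step 3: vectors with a large defect have exponentially small measure.} Let $Z$ be a cell with $m(Z)>0$. Now let $q$ be $m$ conditioned on $Z$, with marginals $q_v$. Put $q_u=\delta_{t_u}$ for $u\notin U$, and $\bar\mu_v=\Ex_q\mu_v=\frac1\Delta\sum_{u\in N(v)}q_u$. By Step~2 and convexity,
\begin{equation}\label{eq:cell}
\sum_{v\in U}W(\mu_v(y),\bar\mu_v)=o(N)\qquad\text{for all }y\in Z .
\end{equation}
Together with~\eqref{eq:local}, this gives $\Ex_q\Phi_U=\frac12\sum_{v\in U}c(q_v,\bar\mu_v)+o(N)$. The relative entropy $H(q\mid\nu^U)$ is at least $\sum_{v\in U}H(q_v)$. Let $E_U$ be the set of edges inside $U$. Then
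\begin{equation}\label{eq:cellweight}
\log m(Z)=-H(q\mid\nu^U)-\sum_{v\in U}q_v(P)-\beta\,\Ex_q\Phi_U\le-\frac1\Delta\sum_{\{u,v\}\in E_U}\Psi(q_u,q_v)+o(N).
\end{equation}
To discard the edges that leave $U$, we used (i), that $H$ and $c$ are nonnegative, and that $P$ is bounded.

Fix $\varepsilon>0$ and let $d(\mu,\mu')=W(\mu,\cC)+W(\mu',\cC)+W(\mu,\mu')\le3$. The function $\Psi$ is lower semicontinuous. By Lemma~\ref{lem:pair}, it is nonnegative everywhere and positive on the compact set $\{d\ge\varepsilon\}$. So $\Psi\ge\kappa\,(d-\varepsilon)$ for some $\kappa>0$. Put $J=\frac1\Delta\sum_{\{u,v\}\in E_U}d(q_u,q_v)$.

For $y\in Z$, convexity and~\eqref{eq:cell} give $\sum_{v\in U}W(\mu_v(y),q_v)\le2J+o(N)$. By the triangle inequality and (i), the distances $W(\mu_v(y),\cC)$ sum to at most $3J+o(N)$ over $U$, and the slopes sum to at most $6J+o(N)$.

Call $y$ \emph{bad} if $\sum_{v\in U}\defect_v(y)\ge10\varepsilon N$. For small $\theta$, a cell that contains a bad vector has $J\ge\varepsilon N$. Since $|E_U|\le\Delta N/2$, inequality~\eqref{eq:cellweight} gives $\log m(Z)\le-\kappa\varepsilon N/2+o(N)$ for such a cell. Summing over the cells and using Step~1, we obtain
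\begin{equation}\label{eq:bad}
m(\text{bad})/m(A)\le e^{-\kappa\varepsilon N/2+o(N)} .
\end{equation}

\emph{Step 4: the actual agents.} Sort the $N$ agents by type, breaking ties in a fixed way. Almost every $y$ has distinct coordinates. Let $\sigma(y)$ place the agents on $U$ in the order of these coordinates. Under $\nu^U$, the arrangement $\sigma(y)$ is uniform and independent of the event $A$.

Let $y\in A$, and let $t_v$ be the types in $\sigma(y)$. The sorted matching realizes the earth mover's distance, so (ii) gives $\sum_{v\in U}|y_v-t_v|=o(N)$. As $G$ is regular, $\Phi_U$ and the total defect differ by $o(N)$ between $y$ and $\sigma(y)$. Also $\sum_{v\in U}P(y_v)=N\nu(P)+o(N)$. Hence every arrangement $\sigma$ satisfies
\[
m\big(\{y\in A:\sigma(y)=\sigma\}\big)=e^{-\beta\Phi_U(\sigma)-N\nu(P)+o(N)}\,\nu^U(A)/N!\,.
\]
After division by $m(A)$, this is the conditional probability of $\sigma$ under $\pi$, up to a factor $e^{o(N)}$. By~\eqref{eq:bad}, the total defect on $U$ exceeds $11\varepsilon N$ with probability at most $e^{-\kappa\varepsilon N/2+o(N)}$. This tends to $0$ with $\theta$, because $N\ge1/\theta$. As $\varepsilon$ was arbitrary, the lemma follows.
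\end{proof}

The law of a snapshot may be far from $\pi$. On a bounded number of random blocks, however, it is close to $\pi$ conditioned on the rest. This yields our main result.

\begin{theorem}\label{thm:classes}
Let $p\ge1$ and $\beta>0$, let $\nu$ be atomless with support $[0,1]$, and let $\cC$ be the finite set of classes. For every $\varepsilon>0$ there is $\eta>0$, and then for every $b$ there is $T_0$, such that the following holds. Let $G$ be regular of degree $\Delta\ge1/\eta$ with a $(b,\eta)$-tiling, and let the empirical type distribution be within distance $\eta$ of $\nu$. Then for every initial profile and every horizon $T\ge T_0\log n$, the snapshot satisfies
\[
\Ex\Big[\frac1n\sum_{v\in V}\big(W(\mu_v,\cC)+\slope_v\big)\Big]\le\varepsilon .
\]
The same bound holds for the stationary distribution.
\end{theorem}

\begin{proof}
It suffices to prove the bound $7\varepsilon$. Choose $\theta$ so that Lemma~\ref{lem:static} bounds the expected defect by $\varepsilon N$. Choose an integer $k\ge\max\{2,1/\theta\}$ and $\eta\le\min\{\varepsilon,1/k\}$ with $(k^{-1/2}+3\eta)/\theta\le\varepsilon$. The blocks of the tiling cover at least $(1-\eta)n\ge n/2$ nodes. Let $U$ be the union of $k$ distinct blocks chosen uniformly at random, independently of the snapshot, and let $N=kb$.

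The expected fraction of pairs counted in condition (i) is at most $\eta$. For each fixed profile, the empirical distribution function of the types on $U$ has variance at most $1/k$ at each point. Its mean is the distribution function of the types on the covered nodes. So the expected distance in condition (ii) is at most $k^{-1/2}+2\eta$. By Markov's inequality, both conditions hold with probability at least $1-\varepsilon$. They depend only on $U$ and on the restriction $\sigma_{-U}$ of the profile to $V\setminus U$.

Let $\psi$ be the density of the snapshot and let $\psi_U=\Ex_\pi[\psi\mid\sigma_{-U}]$. This is the density that results from redrawing the arrangement on $U$ according to $\pi$, given $\sigma_{-U}$. By Lemma~\ref{lem:static}, the average defect on $U$ after redrawing has expectation at most $3\varepsilon$.

It remains to compare $\psi$ with $\psi_U$. Since $k\ge2$, the $N!$ arrangements on $U$ are connected by swaps between different blocks. Each has conditional probability at least $e^{-\beta N}/N!$. Summing differences along connecting paths gives a constant $\Lambda$, depending only on $N$ and $\beta$, with
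\[
\Ex_\pi\Var_\pi\big(\sqrt\psi\mid\sigma_{-U}\big)\le\Lambda\sum_{u,v}\Ex_\pi\Big(\sqrt{\psi(\sigma)}-\sqrt{\psi(\sigma^{uv})}\Big)^2,
\]
where the sum is over $u,v\in U$ in different blocks. Two given nodes in different blocks both lie in $U$ with probability at most $4N^2/n^2$. So the right-hand side has average at most $4\Lambda N^2\cE(\psi)$ over $U$. With $g=\Ex_\pi[\sqrt\psi\mid\sigma_{-U}]$, the Cauchy--Schwarz inequality gives
\[
\Ex_\pi|\psi-\psi_U|\le2\,\Ex_\pi|\psi-g^2|\le4\Big(\Ex_\pi\Var_\pi\big(\sqrt\psi\mid\sigma_{-U}\big)\Big)^{1/2}.
\]
By Lemma~\ref{lem:entropy}, this has average at most $\varepsilon$ over $U$ if $T_0$ is large enough. For the stationary distribution it is zero.

Hence the average defect on $U$ in the snapshot has expectation at most $5\varepsilon$. This equals the expected average defect of the covered nodes. The uncovered nodes add at most $2\eta\le2\varepsilon$.
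\end{proof}

Label each node with a class nearest to its composition. The \emph{district} $V_j$ is the set of nodes with label $\chi_j$. It need not be connected. Let $\hat w_j=|V_j|/n$ be its share.

\begin{corollary}\label{cor:districts}
In Theorem~\ref{thm:classes}, one can choose $\eta$ and $T_0$ so that with probability at least $1-\varepsilon$:
\begin{itemize}
\item[(a)] all but $\varepsilon n$ nodes have a composition within distance $\varepsilon$ of their label;
\item[(b)] at most $\varepsilon|E|$ edges join different districts;
\item[(c)] $W\big(\sum_j\hat w_j\chi_j,\nu\big)\le\varepsilon$ and $\big|\cost(\sigma)/n-\sum_j\hat w_j\,c(\chi_j,\chi_j)\big|\le\varepsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:classes} and Markov's inequality, we can make $\eta$ and the average defect as small as we like, with probability at least $1-\varepsilon$. This gives (a). For an edge $\{u,v\}$ between districts, $W(\mu_u,\cC)+W(\mu_u,\mu_v)+W(\mu_v,\cC)$ is at least the minimum distance between two classes, which is positive by Lemma~\ref{lem:finite}. The average of this sum over all edges is at most twice the average defect. This gives (b). For (c), note that $\frac1n\sum_v\mu_v$ is the empirical type distribution, and that
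\[
\cost(\sigma)=\sum_{x\in V}\frac1\Delta\sum_{u\in N(x)}C_{\mu_u}(t_u)=\sum_{x\in V}\big(c(\mu_x,\mu_x)+O(\slope_x)\big).\qedhere
\]
\end{proof}

\section{Segregation Strength}\label{sec:strength}

We now consider the S-ADG with uniform types, the distribution used in the experiments of~\cite{B23}. So $p=1$ and $\nu$ is the uniform distribution. In this section $\pi$ denotes the number $3.14\ldots$ We first show that the shares of the districts are determined.

\begin{lemma}\label{lem:shares}
The classes are linearly independent.
\end{lemma}

\begin{proof}
Let $\chi_j$ have density $f_j$ and distribution function $M_j$. Then $C_{\chi_j}'=2M_j-1$. By~\eqref{eq:gibbs} and~\eqref{eq:mixture}, $e^P=\sum_jw_je^{-\beta C_{\chi_j}}/Z_{\chi_j}$. Using these identities and~\eqref{eq:gibbs} repeatedly shows that $P$ and all $f_j$ are smooth on $[0,1]$. Differentiating~\eqref{eq:gibbs} shows that every $M_j$ solves
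\[
M''=(\beta-P')M'-\beta\,(M^2)',\qquad M(0)=0 .
\]
So the positive numbers $a_j=M_j'(0)$ are distinct. Differentiating further gives $M_j^{(i)}(0)=R_i(a_j)$ for polynomials $R_i$ that do not depend on $j$ and have no constant term. Here $R_0=0$, $R_1(a)=a$ and
\[
R_{i+2}=\big(\text{a linear combination of }R_1,\dots,R_{i+1}\big)-\beta\sum_{l=1}^{i}\binom{i+1}{l}R_lR_{i+1-l}.
\]
By induction, $\deg R_i\le(i+1)/2$, and the coefficient of $a^k$ in $R_{2k-1}$ is nonzero with sign $(-1)^{k-1}$. Indeed, only the products with odd $l$ contribute to this coefficient, and they all have the same sign.

Thus $\sum_j\lambda_jM_j=0$ implies $\sum_j\lambda_ja_j^k=0$ for all $k\ge1$. By Vandermonde's determinant, all $\lambda_j$ vanish.
\end{proof}

So the weights in~\eqref{eq:mixture} are unique. Let $K^+(\beta)$ be the number of positive weights, and let $\gamma(\beta)=\sum_jw_j\,c(\chi_j,\chi_j)$. As $\varepsilon\to0$ in Corollary~\ref{cor:districts}, the shares $\hat w_j$ converge in probability to $w_j$, and the cost per agent converges to $\gamma(\beta)$. For comparison, a fully integrated city has cost $c(\nu,\nu)=1/3$ per agent.

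\begin{theorem}\label{thm:strength}
Let $p=1$ and let $\nu$ be uniform.
\begin{itemize}
\item[(a)] If $\beta\le\pi^2/2$, then $\cC=\{\nu\}$ and $\gamma(\beta)=1/3$.
\item[(b)] If $\beta>\pi^2/2$, then $\nu\notin\cC$, $2\le K^+(\beta)<\infty$ and $\gamma(\beta)<1/3$.
\item[(c)] As $\beta\to\infty$, we have $\gamma(\beta)=(2+o(1))/\beta$ and $K^+(\beta)\ge(e^{-2}-o(1))\,\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $P_0=-\beta C_\nu+\frac\beta2c(\nu,\nu)$. For $\mu$ with density $f$, let $D(s)=M_\mu(s)-s$. By (F2),
\[
F_{P_0}(\mu)=H(\mu)-\beta\int_0^1D^2\,ds .
\]

(a) We show that $H(\mu)>\frac{\pi^2}2\int D^2\,ds$ for $\mu\ne\nu$. This is a transport inequality of Talagrand type, cf.~\cite{OV00}, and we give a direct proof. We use the standard bound
\[
(1+x)\log(1+x)-x\ge\frac{x^2}{2(1+x/3)}\qquad(x\ge-1),
\]
which is strict for $x\ne0$. Apply it with $x=D'=f-1$, and substitute $\tau=s+D(s)/3$. This is an increasing bijection of $[0,1]$ with a Lipschitz inverse. The function $\tilde D(\tau)=D(s)=3(\tau-s)$ is Lipschitz and vanishes at $0$ and $1$. By Wirtinger's inequality,
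\[
2H(\mu)>\int\frac{(D')^2}{1+D'/3}\,ds=\int(\tilde D')^2\,d\tau\ge\pi^2\int\tilde D^2\,d\tau=\pi^2\int D^2\Big(1+\frac{D'}3\Big)ds=\pi^2\int D^2\,ds .
\]
So for $\beta\le\pi^2/2$, the only minimizer of $F_{P_0}$ is $\nu$, and the minimum is $0$. By the uniqueness in Lemma~\ref{lem:prices}, $P=P_0$ and $\cC=\{\nu\}$.

(b) If $\nu\in\cC$, then~\eqref{eq:gibbs} and $F(\nu)=0$ force $P=P_0$. But the density $1+x\cos(\pi s)$ gives
\[
F_{P_0}(\mu)=x^2\Big(\frac14-\frac\beta{2\pi^2}\Big)+O(x^3),
\]
which is negative for small $x>0$. So $\nu\notin\cC$, and~\eqref{eq:mixture} needs at least two classes. By (F2), $\gamma(\beta)=\frac13-2\sum_jw_j\int(M_j(s)-s)^2\,ds<\frac13$.

(c) Let $z_j=\frac\beta2c(\chi_j,\chi_j)=\beta\int M_j(1-M_j)\,ds$. Put $z=\sum_jw_jz_j=\beta\gamma(\beta)/2$ and $\bar H=\sum_jw_jH(\chi_j)$. The function $\beta M_j(1-M_j)/z_j$ is a probability density, and $\int_0^1\log(x(1-x))\,dx=-2$. So Gibbs' inequality gives
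\[
H(\chi_j)\ge\int f_j\log\frac{\beta M_j(1-M_j)}{z_j}\,ds=\log\beta-2-\log z_j .
\]
By Jensen's inequality,
\begin{equation}\label{eq:lower}
\bar H\ge\log\beta-2-\log z .
\end{equation}

For an upper bound we write $\nu$ as a different mixture. Let $Y$ be a standard logistic random variable. It has differential entropy $2$, and two independent copies have expected distance $2$. For $x\in[0,1]$, let $\mu^x$ be the law of the distance from $x+Y/\beta$ to $2\mathbb Z$. Since $Y$ is symmetric, averaging over $x\in[0,1]$ is the same as averaging over a full period $[-1,1]$. Hence $\int_0^1\mu^x\,dx=\nu$.

The distance to $2\mathbb Z$ is $1$-Lipschitz, so $\frac\beta2c(\mu^x,\mu^x)\le1$. It is also an isometry between consecutive integers. Conditioning on $\lfloor x+Y/\beta\rfloor$ and using the convexity of $H$ gives $H(\mu^x)\le\log\beta-2+s_x$, where $s_x$ is the Shannon entropy of $\lfloor x+Y/\beta\rfloor$. As $Y$ has exponential tails, $s_x$ is uniformly bounded for $\beta\ge1$ and tends to $0$ for each $x\in(0,1)$.

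Since $F(\chi_j)=0\le F(\mu^x)$, we conclude that
\[
\bar H+z=-\nu(P)\le\int_0^1\Big(H(\mu^x)+\frac\beta2c(\mu^x,\mu^x)\Big)dx\le\log\beta-1+o(1).
\]
Together with~\eqref{eq:lower}, this gives $z-1-\log z\le o(1)$. So $z\to1$, which is the claim about $\gamma(\beta)$. Finally, \eqref{eq:mixture} implies $w_jf_j\le1$. Thus $\bar H\le\sum_{j:w_j>0}w_j\log(1/w_j)\le\log K^+(\beta)$, and~\eqref{eq:lower} yields the bound on $K^+(\beta)$.
\end{proof}

\section{Conclusion}

We have shown that a city can have discrete classes although neither the types nor the preferences of its residents contain any categories. A cost $|t-s|^p$ with $p\ge1$, a bounded continuous range of types and some noise suffice, provided that neighborhoods are large and the graph has a good tiling. For the S-ADG with uniform types, classes appear exactly when $\beta$ exceeds $\pi^2/2$.

Several problems remain open. We do not know the growth rate of $K^+(\beta)$, and the upper bound from Lemma~\ref{lem:fiber} is far above our linear lower bound. Our proofs use the noise in an essential way, so the borders that form without noise on the $8$-regular grid still lack a rigorous analysis. Finally, the simulations in~\cite{B23} look smooth when agents minimize the maximum type-distance. Theorem~\ref{thm:classes} covers every finite $p$, and it would be interesting to know whether the maximum is a true exception.

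\end{document}
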